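# A short proof of a corrected condition number theorem in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Zolezzi's condition number theorem bounds the distance from a convex program to ill-conditioning, on both sides, by multiples of the reciprocal of its condition number. A program in one variable shows that the theorem is false as stated. Its upper bound is proved here under the original assumptions, with a smaller constant. Its lower bound is proved, with a better constant, under two restrictions, neither of which can be omitted: all small canonical perturbations are admitted, and the competing programs share the Kojima critical point of the given one. If these programs are not required to be strictly feasible or solvable, a two-sided estimate follows, with a modified upper constant. The proofs use the contraction principle and the mean value theorem. The corrected lower bound also holds in Banach spaces.

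**Keywords** Convex programming · Condition number · Distance to ill-conditioning · Kojima function

**Mathematics Subject Classification** 90C31 · 90C25

## 1 Introduction

Let $Q$ be the problem of minimizing a convex function $f$ on an open ball of $R^n$, under the convex constraints

$$g_1(x)\le 0,\dots,g_q(x)\le 0 .$$

Its condition number is the Lipschitz modulus of the minimizer and the multiplier under canonical perturbations. The main theorem of Zolezzi [9] concerns a well-conditioned $Q$ with $\operatorname{cond}Q>0$, which satisfies the Slater condition and a nonsingularity assumption. It asserts that

$$\frac1{(1+L)\operatorname{cond}Q}\le \operatorname{dist}(Q,IC)\le\frac{F(2+L)}{\alpha\operatorname{cond}Q}. \tag{1}$$

Here $IC$ is the class of ill-conditioned problems, $F$ and $L$ are the Lipschitz constants of $\nabla f$ and $g$, and $\alpha>0$ measures the nonsingularity.

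Our aim is a simpler proof of this theorem. The aim cannot be met literally, because **(1) is false**. For the problem of minimizing $x$ subject to $-x\le0$, the left-hand side is $1/2$ and the right-hand side is $0$. We prove instead the following.

- The upper bound in (1) holds under the assumptions of [9], even without the factor $2+L$.
- The lower bound holds, even without the factor $1+L$, if all small canonical perturbations of $Q$ are admitted and $Q$ is compared only with problems sharing its Kojima critical point.
- Under these two restrictions a two-sided estimate holds, if $F$ is replaced by a constant which also involves the constraints, and the competing problems need not be strictly feasible or solvable.

Examples show that none of these changes can simply be omitted.

The argument of [9] first characterizes well-conditioning through the inverse of the Kojima function. It then applies a perturbation lemma from [8], the Eckart–Young theorem, and an estimate taken from the proof of the implicit function theorem of [5]. We need none of these steps. The difference of two Kojima functions depends only on the primal variable and the multiplier. Hence a change of the data acts as a canonical perturbation depending on the solution, and one contraction gives the lower bound. The upper bounds come from the mean value theorem and explicit ill-conditioned problems.

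The tools are classical. The contraction argument is the standard one for the stability of strong regularity, see Robinson [7] and Dontchev and Rockafellar [4]. The corresponding abstract distance formula, for metric regularity, is due to Dontchev, Lewis and Rockafellar [3]. Fixing the reference point is not new either: the unconstrained theorem of [8] compares functions with the same minimizer, and a similar condition appears in [1]. Later papers treat nonconvex programs [10] and general perturbations [11], and [10] contains a lower bound for a special class of ill-conditioned problems. We have seen only the abstracts of these two papers, and claim no priority over them.

The definitions are in Sect. 2 and the counterexamples in Sect. 3. The results are stated in Sects. 4 and 5, and proved in Sect. 6.

## 2 Problem statement and assumptions

Fix an open ball $B\subset R^n$. The symbol $|\cdot|$ stands for the $l_1$ norm and for the induced matrix norm. By a *problem* we always mean a pair $Q=(f,g)$, $g=(g_1,\dots,g_q)$, such that

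(A1) $f,g_1,\dots,g_q:B\to R$ are convex and differentiable, with Lipschitz gradients.

Each problem comes with a parameter set $\Omega\subset R^{n+q}$, of which $0$ is a nonisolated point. The Slater condition is

(A2) $g_j(x_0)\le-\varepsilon$ for all $j$, for some $x_0\in B$ and $\varepsilon>0$.

For $p=(a,b)\in R^n\times R^q$, problem $Q(p)$ asks for the minimum of $f(x)-a^Tx$ over $x\in B$ with $g(x)\le b$. Its *optimal solutions* are the pairs $(x,u)\in B\times R^q$ formed by a minimizer and a multiplier, that is, the solutions of

$$\nabla f(x)+\sum_j u_j\nabla g_j(x)=a,\qquad u\ge0,\qquad g(x)\le b,\qquad u^T(g(x)-b)=0. \tag{2}$$

Their set $S(p)$ is convex, being the set of saddle points of the convex–concave Lagrangian.

We call $Q$ *well-conditioned* if $S(p)$ is a single point $s(p)=(m(p),u(p))$ for all small $p\in\Omega$, and

$$\operatorname{cond}Q=\limsup_{p',p''\to0}\frac{|s(p'')-s(p')|}{|p''-p'|}<+\infty\qquad(p'\ne p''\text{ in }\Omega).$$

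This includes the uniqueness assumption (A3) of [9].

With $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$ taken componentwise, the *Kojima function* of $Q$ is

$$K(x,y)=\Big(\nabla f(x)+\sum_j y_j^+\nabla g_j(x),\ g(x)-y^-\Big),\qquad (x,y)\in B\times R^q .$$

The *critical point* of a well-conditioned $Q$ is $c=(m(0),\,u(0)+g(m(0)))$. It satisfies $K(c)=0$. For a second problem $\bar Q$ we write $\bar K$, $\bar S$, and so on.

Suppose that (A2) holds and that $S(p)\neq\emptyset$ for $p\in\Omega$, $|p|<\delta$, where $\delta\in(0,\varepsilon)$ is fixed. Any such choice of $\delta$ will do. Put

$$r^*=\sup\{|u+g(x)-b| : p\in\Omega,\ |p|<\delta,\ (x,u)\in S(p)\}.$$

This number is finite. Indeed, $f$ and $g$ are bounded on $B$, and comparing the Lagrangian at $x$ and $x_0$ gives $(\varepsilon-\delta)|u|\le f(x_0)-f(x)-a^T(x_0-x)$. Let $D(Q)=\{y\in R^q:|y|<r^*\}$ if $r^*>0$. Let $D(Q)=\{0\}$ if $r^*=0$, and also if $Q$ lacks (A2) or the solvability just assumed. Define

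$$\operatorname{dist}(Q,\bar Q)=\text{the Lipschitz constant of }\bar K-K\text{ on }B\times\big(D(Q)\cup D(\bar Q)\big).$$

This agrees with the pseudo-distance of [9] wherever the latter is defined. The distance to a class is the infimum over its members. We use two classes.

- $IC$, the class of [9], consists of the problems which satisfy (A2), have optimal solutions for all small $p\in\Omega$, and are not well-conditioned.
- $IC_c$ consists of all problems $\bar Q$ which satisfy $\bar K(c)=0$ and are not well-conditioned.

Finally we define the constants. Let $F$ and $L$ be the Lipschitz constants of $\nabla f$ and $g$ on $B$. Let $M$ be the Lipschitz constant on $B\times D(Q)$ of

$$(x,y)\mapsto\Big(\nabla f(x)+\sum_j y_j^+\nabla g_j(x),\ g(x)\Big). \tag{3}$$

Thus $M=F$ in the absence of constraints. Clarke's generalized Jacobian $\partial K(c)$ is *nonsingular* if all its matrices are. In that case let $\beta=\max\{|A^{-1}|:A\in\partial K(c)\}$, fix $\omega>\beta$, and put, as in [9],

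$$\alpha=\min\{|(A+W/\omega)v| : A\in\partial K(c),\ |W|=1,\ |v|=1\}. \tag{4}$$

By the triangle inequality, $\alpha\ge1/\beta-1/\omega>0$.

## 3 Examples

(1) *The two bounds in (1) are incompatible.* Let $n=q=1$, $B=(-1,1)$, $\Omega=R^2$, $0\le t\le1$, and

$$f(x)=x+tx^2/2,\qquad g(x)=-x .$$

Condition (A2) holds, and (2) gives $s(p)=(-b,\,1-a-tb)$ for small $p$. Near $c=(0,1)$ we have $K(x,y)=(1+tx-y,\,-x)$, an invertible affine map. So all the assumptions of [9] are met, with

$$\operatorname{cond}Q=\beta=1+t,\qquad F=t,\qquad L=1 .$$

Take $\omega=4$, so that $\alpha\ge1/4$. Then (1) implies $1/2\le12t$, which is false for $t<1/24$. The contradiction does not depend on how $IC$ or the distance is defined.

(2) *There is no positive lower bound for $\operatorname{dist}(Q,IC)$.* Let $n=q=1$, $B=(-2,2)$, $\Omega=R^2$, $g=-1$, and

$$f(x)=x^4/4-x,\qquad \bar f(x)=x^4/4 .$$

Then $s(p)=(\sqrt[3]{1+a},0)$, so $\operatorname{cond}Q=1/3$. Also $\partial K(c)=\{\operatorname{diag}(3,-1)\}$ is nonsingular. For $\bar Q=(\bar f,g)$ the perturbed minimizer is $\sqrt[3]a$, hence $\bar Q\in IC$. But $\bar K-K$ is constant, so $\operatorname{dist}(Q,\bar Q)=0$.

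This contradicts Theorem 2 and Corollary 1 of [9]. The condition number describes $K$ only near $c$, whereas a perturbation of size zero can move the critical point far away.

(3) *The lower bound can fail if $\Omega$ is not a neighborhood of $0$, even with $c$ fixed.* Let $n=2$, $q=1$, $g=-1$, $0<t<1$, and let $B$ be the open unit ball. Take $\Omega=\{p:a_2=0\}$ and

$$f(x)=\frac{x_1^2+tx_2^2}2,\qquad \bar f(x)=\frac{x_1^2+t\,[(|x_2|-1/2)^+]^2}2 .$$

Then $\operatorname{cond}Q=1$, $L=0$ and $c=(0,0,-1)$. The problem $\bar Q=(\bar f,g)$ has a segment of minimizers and belongs to $IC\cap IC_c$. Yet $\operatorname{dist}(Q,\bar Q)=t$ is arbitrarily small.

## 4 Main results

We begin with the perturbations which preserve well-conditioning.

**Theorem 1** *Let $Q$ be well-conditioned and satisfy (A2), and let its parameter set $\Omega$ be a neighborhood of $0$. Let $\bar Q$ be a problem with $\bar K(c)=0$, and put $d=\operatorname{dist}(Q,\bar Q)$. If $d\operatorname{cond}Q<1$, then $\bar Q$ is well-conditioned and*

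$$\operatorname{cond}\bar Q\le\frac{\operatorname{cond}Q}{1-d\operatorname{cond}Q}.$$

As in [9], the upper bounds are obtained by estimating the condition number and the distance separately.

**Theorem 2** *Let $Q$ be well-conditioned and satisfy (A2). Then:*

(a) *$\operatorname{cond}Q\le1/\alpha$, if $\partial K(c)$ is nonsingular;*

(b) *$\operatorname{dist}(Q,IC)\le F$;*

(c) *$\operatorname{dist}(Q,IC_c)\le M$, if $\Omega$ is a neighborhood of $0$.*

Multiplying (a) by (b) and by (c), and applying Theorem 1, we obtain the corrected form of (1).

**Condition number theorem** *Let $Q$ be well-conditioned and satisfy (A2), with $\operatorname{cond}Q>0$ and $\partial K(c)$ nonsingular. Then*

$$\operatorname{dist}(Q,IC)\le\frac F{\alpha\operatorname{cond}Q}. \tag{5}$$

*If moreover $\Omega$ is a neighborhood of $0$, then*

$$\frac1{\operatorname{cond}Q}\le\operatorname{dist}(Q,IC_c)\le\frac M{\alpha\operatorname{cond}Q}. \tag{6}$$

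*Remarks* (1) The condition $\bar K(c)=0$ removes the freedom which the pseudo-distance does not measure. For any $\bar Q$, the Kojima function of $\bar Q(p)$ is $\bar K-p$. So all the problems $\bar Q(p)$ are at distance zero from $\bar Q$, and exactly one of them meets the condition.

(2) In Example 1 with $t=0$ we have $M=\operatorname{cond}Q=1$, and $\alpha\to1$ as $\omega\to\infty$. Hence neither side of (6) can be improved by a constant factor, and $M$ cannot be replaced by any multiple of $F$.

(3) The lower bound in (6) holds a fortiori for $IC\cap IC_c$. No upper bound holds in general for this smaller class, since it is empty in Example 1. Indeed, $\bar K(0,1)=0$ gives $\bar g(0)=0$ and $\bar f'(0)=-\bar g'(0)$. Convexity and (A2) then force $\bar g'(0)\ne0$. For small $p$, the only optimal solution near $(0,1)$ is $x=\bar g^{-1}(b)$, $u=(a-\bar f'(x))/\bar g'(x)$, where $\bar g^{-1}$ is the local inverse. It is Lipschitz in $p$, and there is no other solution because $\bar S(p)$ is convex.

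## 5 Extension to the infinite dimensional setting

Let $B$ be an open ball in a real Banach space $X$. Read gradients as Fréchet derivatives, take $a\in X^*$, and give $X\times R^q$ and $X^*\times R^q$ the sum norms. The definitions of $K$, $\operatorname{cond}$, $\operatorname{dist}$ and $IC_c$ keep their meaning. The following corrects Theorem 4 of [9].

**Theorem 3** *Theorem 1 holds in this setting. In particular, $\operatorname{dist}(Q,IC_c)\ge1/\operatorname{cond}Q$ whenever $Q$ is well-conditioned, satisfies (A2), has $\operatorname{cond}Q>0$, and $\Omega$ is a neighborhood of $0$.*

## 6 Auxiliary results and proofs

Put $\pi(x,y)=(x,y^+)$, a nonexpansive map. The first assertion of the next lemma is Kojima's reformulation [6] of (2).

**Lemma 1** *We have $K(x,y)=p$ if and only if $y=u+g(x)-b$ for some $(x,u)\in S(p)$, and then $u=y^+$. Moreover, for two problems $Q,\bar Q$ and $E=\bar K-K$,*

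$$z\in\bar S(p)\iff z\in S(p-E(z)). \tag{7}$$

*Proof* The last three conditions in (2) say exactly that $u=y^+$ and $g(x)-b=y^-$ for some $y$, necessarily $y=u+g(x)-b$. This proves the first assertion, and shows that $S(p)=\pi(K^{-1}(p))$.

The term $y^-$ cancels in $\bar K-K$, so $E=E\circ\pi$. Hence, if $\pi(\zeta)=z$, the equations $\bar K(\zeta)=p$ and $K(\zeta)=p-E(z)$ are the same. This gives (7). □

*Proof of Theorem 1* We first check that $s(0)$ lies in the open set $B\times D(Q)$. If $(x,y)$ is near $c=(m(0),y_0)$, then $p=K(x,y)$ belongs to $\Omega$ and $|p|<\delta$, so $|y|\le r^*$ by Lemma 1. As this holds for every $y$ near $y_0$, we get $|u(0)|=|y_0^+|\le|y_0|<r^*$.

Fix $k>\operatorname{cond}Q$ with $kd<1$. Choose a closed ball $P=\{w:|w|\le\rho\}\subset\Omega$, $\rho>0$, on which $s$ is single-valued and $k$-Lipschitz, with values in $B\times D(Q)$. Then $E\circ s$ is $kd$-Lipschitz on $P$, and $E(s(0))=E(c)=0$. So for $|p|<(1-kd)\rho$ the map

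$$w\mapsto p-E(s(w))$$

is a contraction of $P$ into its interior. Its unique fixed point $w(p)$ satisfies

$$|w(p'')-w(p')|\le|p''-p'|+kd\,|w(p'')-w(p')| .$$

Therefore $\bar s(p)=s(w(p))$ is Lipschitz with constant $k/(1-kd)$, and $\bar s(p)\in\bar S(p)$ by (7).

It remains to prove uniqueness. If $z\in\bar S(p)$ is close enough to $\bar s(p)$, then $w=p-E(z)$ is close to $w(p)$, hence lies in $P$. By (7) we have $z=s(w)$. So $w$ is the fixed point, and $z=\bar s(p)$. Thus $\bar s(p)$ is an isolated point of the convex set $\bar S(p)$, and hence its only point. Letting $k$ decrease to $\operatorname{cond}Q$ gives the estimate. □

*Proof of Theorem 2* (a) We use two basic facts about a locally Lipschitz map $K$ [2, Props. 2.6.2 and 2.6.5].

- The map $\partial K$ is upper semicontinuous, with nonempty compact convex values.
- (Mean value theorem.) We have $K(\zeta'')-K(\zeta')=A'(\zeta''-\zeta')$ for some $A'$ in the convex hull of the sets $\partial K(\zeta)$, $\zeta\in[\zeta',\zeta'']$.

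Let $A\in\partial K(c)$. Since $\omega|A|>|A^{-1}||A|\ge1$, the choice $W=-A/|A|$ in (4) shows that $|Av|\ge\alpha|v|$ for all $v$.

Put $\zeta(p)=(m(p),\,u(p)+g(m(p))-b)$. By Lemma 1, $K(\zeta(p))=p$ and $\pi(\zeta(p))=s(p)$. By well-conditioning, $\zeta(p)\to c$ as $p\to0$ in $\Omega$. Let $0<\eta<\alpha$. For small $p',p''\in\Omega$, the two facts give $p''-p'=A'(\zeta(p'')-\zeta(p'))$ with $A'$ within $\eta$ of $\partial K(c)$. Hence

$$|p''-p'|\ge(\alpha-\eta)|\zeta(p'')-\zeta(p')|\ge(\alpha-\eta)|s(p'')-s(p')| .$$

Now let $\eta\to0$.

(b) The idea of flattening the objective comes from [9]. The problem $(0,g)$ used there need not belong to $IC$, because a linear function need not attain its minimum on the feasible part of the open ball $B$. We therefore use a small multiple of a function with a flat bottom.

Let $\|\cdot\|$ be the Euclidean norm. Choose $r>0$ such that $\|x-x_0\|\le2r$ implies $x\in B$ and $g_j(x)\le-\varepsilon/2$ for all $j$. Let $h$ be half the squared Euclidean distance to $C=\{x:\|x-x_0\|\le r\}$. Then $h$ is convex, and $\nabla h(x)=x-\operatorname{proj}_C(x)$ has a finite Lipschitz constant $H$ for the norm $|\cdot|$.

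For $\eta>0$ consider $\bar Q=(\eta h,g)$, and let $\|a\|\le\eta r$, $|b|\le\varepsilon/2$. If $a\neq0$, then by (2)

$$\big(x_0+ra/\|a\|+a/\eta,\ 0\big)\in\bar S(p).$$

If $a=0$, then $C\times\{0\}\subset\bar S(p)$. So $\bar Q\in IC$, whatever its parameter set. Since $K-\bar K=(\nabla f-\eta\nabla h,\,0)$, we get $\operatorname{dist}(Q,IC)\le F+\eta H$. Now let $\eta\to0$.

(c) Let $\bar Q$ have the constant data $\bar f=0$, $\bar g=g(m(0))$, and the parameter set $\Omega$. Then $\bar K(x,y)=(0,\,g(m(0))-y^-)$ vanishes at $c$, and $\bar S(p)$ is empty for $a\ne0$. Hence $\bar Q\in IC_c$ and $D(\bar Q)=\{0\}$. The map $K-\bar K$ differs from (3) by a constant, so $\operatorname{dist}(Q,\bar Q)=M$. □

*Proof of Theorem 3* The proofs of Lemma 1 and Theorem 1 use no compactness. They apply word for word, since the closed ball $P\subset X^*\times R^q$ is complete. □

## References

1. Bianchi, M., Miglierina, E., Molho, E., Pini, R.: Some results on condition numbers in convex multiobjective optimization. Set-Valued Var. Anal. **21**, 47–65 (2013)
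2. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
3. Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Am. Math. Soc. **355**, 493–517 (2003)
4. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings. Springer, Berlin (2009)
5. Jongen, H., Klatte, D., Tammer, K.: Implicit functions and sensitivity of stationary points. Math. Program. **49**, 123–138 (1990)
6. Kojima, M.: Strongly stable stationary solutions in nonlinear programs. In: Robinson, S.M. (ed.) Analysis and Computation of Fixed Points, pp. 93–138. Academic Press, New York (1980)
7. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. **5**, 43–62 (1980)
8. Zolezzi, T.: Condition number theorems in optimization. SIAM J. Optim. **14**, 507–516 (2003)
9. Zolezzi, T.: A condition number theorem in convex programming. Math. Program. **149**, 195–207 (2015)
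10. Zolezzi, T.: On condition number theorems in mathematical programming. J. Optim. Theory Appl. **175**, 597–623 (2017)
11. Zolezzi, T.: A partial condition number theorem in mathematical programming. J. Convex Anal. **27**, 777–790 (2020)
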